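# WHOLE-SEQUENCE STATIONARITY RESULTS FOR LINEARLY CONSTRAINED GENERATING SET SEARCH UNDER THE KURDYKA–ŁOJASIEWICZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolda, Lewis, and Torczon proved that a measure of stationarity is $O(\Delta_k)$ at the unsuccessful iterations of linearly constrained generating set search, where $\Delta_k$ controls the step length. We extend this estimate to all iterations, and to the distance from a KKT point, without adding any step to their algorithm. Besides a Lipschitz gradient and a bounded level set, we assume the Kurdyka–Łojasiewicz (KL) inequality, a finite set of search directions, and contraction factors bounded away from zero. Suppose steps must decrease the objective by more than $\alpha\Delta_k^2$. Then the iterates converge to a KKT point if $\alpha$ exceeds a threshold proportional to the Lipschitz constant. They do so for every $\alpha>0$ if the objective is convex and smooth on the whole space. In either case, if the KL exponent is $1/2$, as for every quadratic program, both the error and the measure of stationarity are $O(\Delta_k)$ at every iteration. No nondegeneracy or second-order condition is needed. The threshold cannot be omitted: on a polynomial over a box, coordinate search with small $\alpha$, or with simple decrease, has non-KKT limit points from a set of starting points of positive measure. Within a regular class of forcing functions, we determine exactly which ones guarantee convergence on all KL problems satisfying these assumptions.

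**Key words.** linear constraints, direct search, generating set search, Kurdyka–Łojasiewicz inequality, convergence of iterates, stopping criteria

**AMS subject classifications.** 90C56, 90C30, 65K05

## 1. Introduction

This paper concerns *generating set search* (GSS), a family of direct search methods, in the form given by Kolda, Lewis, and Torczon [12] for the problem

$$
\text{minimize } f(x)\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n \mid Ax\le b\}. \tag{1.1}
$$

The objective is continuously differentiable near $\Omega$, but only its values are used. The rows $a_1^T,\dots,a_m^T$ of $A$ are scaled to unit length. The constraints may be degenerate, and $\Omega$ may have empty interior.

A GSS iteration examines feasible points at a distance of order $\Delta_k$ from the iterate $x_k$. It is *successful* if one of them lowers $f$ by more than $\rho(\Delta_k)$, where $\rho$ is the *forcing function*. Otherwise it is *unsuccessful*, written $k\in\mathcal U$, and $\Delta_k$ is reduced.

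### 1.1. An illustrative example

Apply coordinate search to

$$
f(s,y_1,y_2)=(2+s)y_1+(2-s)y_2\quad\text{on } [-1,1]\times[0,1]^2 .
$$

Start at $(1,\frac13,\frac23)$ with $\Delta_0=\frac1{16}$, discard infeasible trial points, halve $\Delta_k$ after each failure, and take $\rho(t)=10^{-4}t^2$.

At an unsuccessful iteration both $y_1$ and $y_2$ are less than $\Delta_k$. They have changed only by multiples of $\Delta_k$, so at successive failures $(y_1,y_2)/\Delta_k$ alternates between $(\frac13,\frac23)$ and $(\frac23,\frac13)$. Thus $\partial f/\partial s=\pm\Delta_k/3$, with alternating sign. A downhill step in $s$ gains $\Delta_k^2/3$, so the iteration can fail only if that step is infeasible. The iterates therefore cross the whole box between any two failures, and they never converge.

The cause is the constraints. A slack of order $\Delta_k$ in a constraint with a nonzero multiplier leaves a decrease of order $\Delta_k$ unused. That is enough to pay for order $1/\Delta_k$ further steps.

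### 1.2. Goals of this paper

The measure of stationarity used in [12], due to Conn, Gould, Sartenaer, and Toint, is

$$
\chi(x)=\max\{-\nabla f(x)^Tw \mid x+w\in\Omega,\ \|w\|\le1\}.
$$

It is continuous and vanishes exactly at the Karush–Kuhn–Tucker (KKT) points. For a Lipschitz gradient and a bounded level set, the main result of [12] (Theorem 6.4 there) gives

$$
\chi(x_k)=O\big(\Delta_k+\rho(\Delta_k)/\Delta_k\big)\quad\text{for } k\in\mathcal U. \tag{1.2}
$$

It follows that some subsequence converges to a KKT point. We ask when (1.2) holds at every iteration, and when it also bounds the error in $x_k$.

Assume in addition that the problem satisfies the Kurdyka–Łojasiewicz (KL) inequality, as it does whenever $f$ is real analytic or semialgebraic. Let the search directions come from a finite set, let the contraction factors be bounded away from zero, and let $\rho(t)=\alpha t^2$ with $\alpha>0$. Suppose either that $\alpha$ exceeds a threshold $\alpha_0$, or that $f$ is convex and smooth on $\mathbb R^n$. Our main result, Theorem 5.8, shows that the iterates then converge to a KKT point $x_*$. If the KL exponent is $1/2$, then

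$$
\chi(x_k)=O(\Delta_k)\quad\text{and}\quad\|x_k-x_*\|=O(\Delta_k)\quad\text{for all } k. \tag{1.3}
$$

Any acceptable trial point may be chosen, $\Delta_k$ need never be increased, and $x_*$ need not be isolated. With full steps and bounded expansion factors, (1.3) comes with a linear rate (Corollary 5.9). In the convex case the first estimate in (1.3) also holds for the simple decrease algorithm of [12] (Theorem 5.10).

We also determine what the forcing function must satisfy. Let $\rho(t)/t$ be positive and nondecreasing, with $\rho(2t)/\rho(t)$ bounded. Each entry below is necessary and sufficient for the stated conclusion to hold in every run of Algorithm 4.1 on every KL problem with a Lipschitz gradient and a bounded level set (Theorem 6.4).

| Search directions | $\chi(x_k)\to0$ | $x_k$ converges to a KKT point |
|---|---|---|
| from a finite set | $\lim_{t\downarrow0}\rho(t)/t^2=\infty$ | $\lim_{t\downarrow0}\rho(t)/t^2=\infty$ |
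| from a bounded set | $\lim_{t\downarrow0}\rho(t)/t^2=\infty$ | $\int_0^1 t/\rho(t)\,dt<\infty$ |

The KL inequality is not assumed in [12], but some such hypothesis is needed here. For every forcing function in this class there is a $C^\infty$ problem on which $\chi(x_k)\not\to0$ (Proposition 6.3). Unlike the constant in (1.2), the constants in (1.3) are not explicit and may depend on the run.

### 1.3. Related work

For unconstrained problems, Dolan, Lewis, and Torczon [8] relate $\Delta_k$ to the error near a minimizer with positive definite Hessian, and Dodangeh and Vicente [7] prove linear convergence under strong convexity. In those settings the gap in $f$ at an unsuccessful iteration is $O(\Delta_k^2)$. Under constraints it is only $O(\Delta_k)$. Even for strongly convex $f$ and quadratic $\rho$, combining (1.2) with the monotonicity of $f(x_k)$ bounds the error at successful iterations only by $O(\sqrt{\Delta_k})$.

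For linear constraints, Lewis and Torczon [14] obtain stationarity of all limit points by requiring, among other things, a complete poll. Lucidi, Sciandrone, and Tseng [17] obtain it with line searches. Neither result gives convergence of the iterates. In [15], Lewis and Torczon enlarge the subsequence on which stationarity can be estimated, and they identify active constraints when the iterates are assumed to converge.

Gratton, Royer, Vicente, and Zhang [9] show that $O(\epsilon^{-2})$ iterations produce some iterate with $\chi\le\epsilon$. Roberts and Royer [20] prove complexity bounds for polling sets that include directions outside the approximate tangent cone. The preprint [21] treats convex problems by polling toward the vertices of a polytope. Theorem 5.8 requires no directions beyond the generators used in [12]. We know of no earlier proof of (1.3), or of convergence of the iterates under the KL inequality, for linearly constrained GSS.

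Bounding path length by the KL inequality is a standard technique [1, 2, 5]. It is applied to unconstrained finite-difference methods in [11], and Proposition 5.5 is a version of it. Section 1.1 shows that it cannot be applied directly to the iterates. We apply it to their projections onto nearby faces, points that also serve as active set steps in [13, 15].

The new ingredient is Proposition 5.6. It transfers the decrease along the path of the iterates to these projections, although the algorithm need never visit them. Its proof shortens the steps of the path using Hoffman's error bound [10], in a manner reminiscent of proximity arguments in integer programming [6].

Earlier examples of nonstationary limit points include those of Powell [19] for exact coordinate minimization and of Audet [3] for pattern search with simple decrease.

### 1.4. Organization

Sections 2 and 3 give the conditions on the directions, the steps, and the forcing function. Section 4 states the algorithm and the results we use from [12]. Section 5 proves the stationarity results, and section 6 shows why their hypotheses are needed. Section 7 concludes. Two facts about polyhedra are proved in Appendix A.

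## 2. Search directions

### 2.1. Tangent and normal cones

Unmarked norms are Euclidean, and $v_K$ is the projection of $v$ onto a closed convex cone $K$. For $x\in\Omega$ and $\varepsilon\ge0$, put

$$
I(x,\varepsilon)=\{i\mid b_i-a_i^Tx\le\varepsilon\}.
$$

Let $N(x,\varepsilon)$ be the cone generated by $0$ and the $a_i$ with $i\in I(x,\varepsilon)$, and let $T(x,\varepsilon)$ be its polar. Moreau's decomposition gives $\operatorname{dist}(v,N(x,\varepsilon))=\|v_{T(x,\varepsilon)}\|$.

The *KKT residual* at $z\in\Omega$ is $r(z)=\operatorname{dist}(-\nabla f(z),N(z,0))$. Since $v^T(y-z)\le0$ for $v\in N(z,0)$ and $y\in\Omega$,

$$
\nabla f(z)^T(y-z)\ge-r(z)\,\|y-z\|\quad\text{for all } y,z\in\Omega. \tag{2.1}
$$

A point $\bar x\in\Omega$ is a KKT point exactly when $\nabla f(\bar x)^T(y-\bar x)\ge0$ for all $y\in\Omega$. Taking $y=x+w$ shows that, for any KKT point $\bar x$,

$$
\chi(x)\le\|\nabla f(x)-\nabla f(\bar x)\|+\nabla f(\bar x)^T(x-\bar x)\quad\text{for all } x\in\Omega. \tag{2.2}
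$$

### 2.2. Conditions on the search directions

Iteration $k$ uses a finite set $\mathcal D_k=\mathcal G_k\cup\mathcal H_k$ of nonzero directions. The *core* $\mathcal G_k$ conforms to the constraints within a distance $\varepsilon_k$ of $x_k$, while $\mathcal H_k$ is optional. If a finite set $\mathcal G$ generates a cone $K\ne\{0\}$, let

$$
\kappa(\mathcal G)=\inf_{v_K\ne0}\ \max_{d\in\mathcal G}\frac{v^Td}{\|v_K\|\,\|d\|}.
$$

**CONDITION 1.** There are positive constants $\kappa_{\min},\beta_{\min},\beta_{\max},\beta$ with the following properties. If $T(x_k,\varepsilon_k)\neq\{0\}$, then $\mathcal G_k$ generates this cone, $\kappa(\mathcal G_k)\ge\kappa_{\min}$, and $\beta_{\min}\le\|d\|\le\beta_{\max}$ for $d\in\mathcal G_k$. Every $d\in\mathcal D_k$ satisfies $\|d\|\le\beta$.

Only the bound on the optional directions is an addition to [12]. The next condition is imposed only where it is mentioned.

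**CONDITION 2 (finitely many directions).** All the sets $\mathcal D_k$ lie in one finite set $\mathbf D$.

Condition 2 holds if the generators of a cone are reused whenever that cone recurs, as suggested in [12, section 2.3], and $\mathcal H_k$ consists of constraint normals.

## 3. Step lengths and globalization

Each $d\in\mathcal D_k$ gives a feasible *trial point* $x_k+\tilde\Delta d$ with $0\le\tilde\Delta\le\Delta_k$. The parameter $\Delta_k$ is multiplied by $\phi_k$ after a success and by $\theta_k$ after a failure.

**CONDITION 3.** We have $\tilde\Delta=\Delta_k$ whenever $x_k+\Delta_kd\in\Omega$. Moreover, $\phi_k\ge1$ and $0<\theta_{\min}\le\theta_k\le\theta_{\max}<1$.

The lower bound $\theta_{\min}$ is an addition to the sufficient decrease algorithm of [12]. Its simple decrease algorithm already has such a bound. An infeasible step may be discarded or shortened in any way.

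**CONDITION 4.** The function $\rho:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $\rho(t)/t\to0$ as $t\downarrow0$.

This allows simple decrease, $\rho\equiv0$. The next condition, imposed only where it is mentioned, does not.

**CONDITION 5 (regular sufficient decrease).** On $(0,\infty)$, the ratio $\rho(t)/t$ is positive and nondecreasing, and $\rho(2t)/\rho(t)$ is bounded.

Examples are $\alpha t^p$ with $\alpha>0$ and $p>1$, and $t^2\log(e+1/t)$. We write

$$
\underline\alpha=\liminf_{t\downarrow0}\rho(t)/t^2\in[0,\infty].
$$

## 4. A GSS algorithm for linearly constrained problems

Apart from the two bounds just noted, the following framework contains Algorithms 5.1 and 5.2 of [12]. As in the analysis there, it runs without a stopping test.

> **ALGORITHM 4.1.** Choose $x_0\in\Omega$, $\Delta_0>0$, and $\varepsilon_{\max}\in(0,\infty]$. Subject to Conditions 1, 3, and 4, do the following for $k=0,1,2,\dots$.
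>
> **Step 1.** Set $\varepsilon_k=\min\{\varepsilon_{\max},\beta_{\max}\Delta_k\}$ and select $\mathcal D_k$.
>
> **Step 2.** If some trial point $y$ has $f(y)<f(x_k)-\rho(\Delta_k)$, take any such point as $x_{k+1}$ and set $\Delta_{k+1}=\phi_k\Delta_k$.
>
> **Step 3.** If there is none, put $k$ in $\mathcal U$ and set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_k\Delta_k$.

**THEOREM 4.2** (see Theorems 5.1 and 6.3 of [12]).

(i) *If $f$ is bounded below on $\Omega$ and $\rho(t)>0$ for $t>0$, then $\liminf_k\Delta_k=0$.*

(ii) *If $\nabla f$ is $M$-Lipschitz on $\Omega$, $k\in\mathcal U$, and $\varepsilon_k=\beta_{\max}\Delta_k$, then*

$$
\big\|[-\nabla f(x_k)]_{T(x_k,\varepsilon_k)}\big\|\le\frac1{\kappa_{\min}}\left(M\beta_{\max}\Delta_k+\frac{\rho(\Delta_k)}{\beta_{\min}\Delta_k}\right).
$$

For simple decrease, $\liminf_k\Delta_k=0$ holds under the rational lattice hypotheses of [12, Theorem 5.2].

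## 5. Stationarity results

The first two assumptions are those of [12].

**ASSUMPTION 5.1.** *The level set $\mathcal F=\{x\in\Omega\mid f(x)\le f(x_0)\}$ is bounded.*

**ASSUMPTION 5.2.** *The gradient $\nabla f$ is $M$-Lipschitz on $\Omega$.*

Then $\mathcal F$ is compact, $\|\nabla f\|\le\gamma$ on $\mathcal F$ for some $\gamma$, and

$$
|f(y)-f(z)-\nabla f(z)^T(y-z)|\le\tfrac M2\|y-z\|^2\quad\text{for all } y,z\in\Omega. \tag{5.1}
$$

**ASSUMPTION 5.3 (KL inequality).** *For each $\bar x\in\mathcal F$ there are a neighborhood $V$ of $\bar x$, a number $\tau>0$, and a continuous concave function $\psi$ on $[0,\tau)$, with $\psi(0)=0$ and a positive continuous derivative on $(0,\tau)$, such that*

$$
\psi'\big(f(z)-f(\bar x)\big)\,r(z)\ge1\quad\text{whenever } z\in V\cap\Omega \text{ and } 0<f(z)-f(\bar x)<\tau .
$$

The problem has *exponent* $\sigma\in[\frac12,1)$ if each $\psi$ can be taken to be a multiple of $t^{1-\sigma}$.

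Assumption 5.3 is the usual KL property of $f$ plus the indicator function of $\Omega$. It holds if $f$ is real analytic or semialgebraic [4]. The exponent is $1/2$ for every quadratic $f$, convex or not [16]. By (2.1), it is also $1/2$ for every strongly convex $f$.

We call $f$ *smooth convex* if it is convex, with $M$-Lipschitz gradient, on all of $\mathbb R^n$. Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on the problem and on the run, but not on $j$ or $k$.

### 5.1. Stages and face points

Suppose that $\liminf_k\Delta_k=0$. For $j\ge0$ put

$$
\delta_j=2^{-j}\Delta_0,\qquad k_j=\min\{k\mid\Delta_{k+1}<\delta_j\}.
$$

The indices $k_j$ are nondecreasing and tend to infinity, and

$$
k_j\in\mathcal U,\qquad \delta_j\le\Delta_{k_j}<\delta_j/\theta_{\min},\qquad \Delta_k\ge\delta_{j+1}\ \text{ for } k\le k_{j+1}. \tag{5.2}
$$

*Stage $j$* consists of the iterations $k_j\le k<k_{j+1}$ and may be empty. Its *path* is the polygon through $x_{k_j},\dots,x_{k_{j+1}}$, and $\ell_j$ is the length of this path.

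The *face point* of iteration $k$ is the projection of $x_k$ onto

$$
\{z\in\Omega\mid a_i^Tz=b_i\text{ for all } i\in I(x_k,\varepsilon_k)\},
$$

provided this set is nonempty. Let $z_j$ be the face point of iteration $k_j$, and put

$$
f_*=\lim_k f(x_k),\qquad F_j=f(z_j)-f_*,\qquad c_0=h\beta_{\max}/\theta_{\min},
$$

where $h$ is the constant of Proposition A.1. The numbers $F_j$ need not be positive or monotone.

**PROPOSITION 5.4.** *Let Assumptions 5.1 and 5.2 hold, and let $\liminf_k\Delta_k=0$. For all large $j$, the point $z_j$ exists and*

$$
\|z_j-x_{k_j}\|\le c_0\delta_j,\qquad |f(z_j)-f(x_{k_j})|\le C\delta_j,\qquad r(z_j)\le C\left(\delta_j+\frac{\rho(\Delta_{k_j})}{\Delta_{k_j}}\right). \tag{5.3}
$$

*In particular $F_j\to0$, and every limit point of $\{x_{k_j}\}$ is a KKT point. If Assumption 5.3 also holds, there is a single function $\psi$ of the kind described there such that*

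$$
\psi'(F_j)\,r(z_j)\ge1\quad\text{for all large } j \text{ with } F_j>0. \tag{5.4}
$$

*If the exponent is $\sigma$, then $\psi$ can be taken to be a multiple of $t^{1-\sigma}$, and $F_j\le C\,r(z_j)^{1/\sigma}$ for large $j$.*

*Proof.* For large $j$ we have $\varepsilon_{k_j}=\beta_{\max}\Delta_{k_j}$, and Proposition A.1 applies. With (5.2) it gives the first estimate. The second follows from (5.1).

Since $N(x_{k_j},\varepsilon_{k_j})\subseteq N(z_j,0)$,

$$
r(z_j)\le\big\|[-\nabla f(x_{k_j})]_{T(x_{k_j},\varepsilon_{k_j})}\big\|+M\|z_j-x_{k_j}\|.
$$

Theorem 4.2(ii) now gives the third estimate. Hence $r(z_j)\to0$. Passing to the limit in (2.1) shows that the limit points of $\{z_j\}$, which are those of $\{x_{k_j}\}$, are KKT points.

For (5.4) we use the uniformization argument of [5]. The set $X$ of limit points of $\{x_k\}$ is compact, $f=f_*$ on $X$, and $\operatorname{dist}(z_j,X)\to0$. Cover $X$ by finitely many open neighborhoods from Assumption 5.3, and let $\psi$ be the sum of the corresponding functions on their common domain. The last assertion follows from (5.4) if $F_j>0$ and is trivial otherwise. ∎

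Now suppose that Condition 5 holds and $\underline\alpha>0$. Then $\liminf_k\Delta_k=0$ by Theorem 4.2(i). The numbers

$$
\eta_j=\frac{\rho(\delta_{j+1})}{\beta\,\delta_{j+1}}
$$

are positive, nonincreasing, and tend to zero. For $k$ in stage $j$, (5.2) and the bound $\|x_{k+1}-x_k\|\le\beta\Delta_k$ give

$$
\eta_j\le\frac{\rho(\Delta_k)}{\beta\Delta_k},\qquad f(x_k)-f(x_{k+1})\ge\eta_j\|x_{k+1}-x_k\|. \tag{5.5}
$$

The ratio $\Delta_{k_j}/\delta_{j+1}$ is bounded, so Condition 5 gives $\rho(\Delta_{k_j})\le C\rho(\delta_{j+1})$. Together with $\underline\alpha>0$ and (5.3), this yields

$$
\delta_j\le C\eta_j,\qquad r(z_j)\le C\eta_j\qquad\text{for large } j. \tag{5.6}
$$

The next result bounds the length of a stage, given any merit sequence that stays close to the values at the face points.

**PROPOSITION 5.5.** *Let Assumptions 5.1–5.3 and Condition 5 hold, with $\underline\alpha>0$. Suppose that $W_j\to0$, that $E_j\ge0$, and that for large $j$*

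$$
W_j-W_{j+1}\ge\tfrac12\eta_j\ell_j,\qquad W_j\le F_j+\eta_jE_j. \tag{5.7}
$$

*Then for large $j$,*

$$
\ell_j\le4E_j+C\big(\psi(W_j/2)-\psi(W_{j+1}/2)\big).
$$

*Proof.* The sequence $W_j$ is eventually nonincreasing, hence eventually nonnegative. If $W_j\le2\eta_jE_j$, then $\ell_j\le2W_j/\eta_j\le4E_j$.

Otherwise $F_j>W_j/2>0$. By concavity, (5.4), and (5.6), we have $\psi'(W_j/2)\ge\psi'(F_j)\ge1/(C\eta_j)$. Using concavity again,

$$
\psi(W_j/2)-\psi(W_{j+1}/2)\ge\psi'(W_j/2)\,\frac{W_j-W_{j+1}}2\ge\frac{\ell_j}{4C}.\qquad∎
$$

The natural choice $W_j=f(x_{k_j})-f_*$ gives $E_j=C\delta_j/\eta_j$. For a quadratic forcing function this does not even tend to zero, so a different merit sequence is needed.

### 5.2. Transferring a descent path

We show that a descent path can be restarted from any nearby feasible point, at a loss that does not involve the size of the gradient. Let $H$ be the constant of Proposition A.2, which depends only on $A$ and $\mathbf D$.

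**PROPOSITION 5.6.** *Let Assumption 5.2 hold and let $\eta\ge0$. Let $x^0,\dots,x^p\in\Omega$ be such that each step $s^i=x^{i+1}-x^i$ is a nonnegative multiple of a member of the finite set $\mathbf D$ and satisfies*

$$
f(x^i)-f(x^{i+1})\ge\eta\|s^i\|.
$$

*Put $\ell=\sum_i\|s^i\|$, and let $\omega$ be the maximum of $\|\nabla f(\xi)-\nabla f(x^p)\|$ over the points $\xi$ of the polygon through $x^0,\dots,x^p$.*

*If $z\in\Omega$ and $\|z-x^0\|\le\delta$, then there is $y\in\Omega$ with $\|y-x^p\|\le(1+H)\delta$ and*

$$
f(y)\le f(z)-\eta(\ell-H\delta)+(1+H)\delta\,\omega+M(1+H)^2\delta^2. \tag{5.8}
$$

*Proof.* Proposition A.2 provides $\lambda_i\in[0,1]$ such that

$$
y=z+\sum_i\lambda_is^i\in\Omega,\qquad\sum_i(1-\lambda_i)\|s^i\|\le H\delta .
$$

Then $y-x^p=(z-x^0)-\sum_i(1-\lambda_i)s^i$, which has norm at most $(1+H)\delta$.

Write $g=\nabla f(x^p)$. By (5.1),

$$
f(y)\le f(x^p)+g^T(z-x^0)-\sum_i(1-\lambda_i)\,g^Ts^i+\tfrac M2(1+H)^2\delta^2 .
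$$

By (5.1) at $x^0$ and the definition of $\omega$,

$$
g^T(z-x^0)\le f(z)-f(x^0)+\tfrac M2\delta^2+\omega\delta .
$$

The mean value theorem on the $i$th segment gives

$$
-g^Ts^i\le f(x^i)-f(x^{i+1})+\omega\|s^i\| .
$$

Substitute the last two inequalities into the first, and use $f(x^0)-f(x^p)=\sum_i(f(x^i)-f(x^{i+1}))$. The result is

$$
f(y)\le f(z)-\sum_i\lambda_i\big(f(x^i)-f(x^{i+1})\big)+(1+H)\delta\,\omega+M(1+H)^2\delta^2 .
$$

The sum is at least $\eta\sum_i\lambda_i\|s^i\|\ge\eta(\ell-H\delta)$. ∎

Only the two ends of the shifted path have to be feasible. For this reason Hoffman's bound is used once, and the constant does not grow with the number of steps.

Put $c_1=(1+H)c_0$, and let $\omega_j$ be the quantity $\omega$ for the path of stage $j$. We always have $\omega_j\le M\ell_j$. For convex objectives there is also a bound that does not involve $\ell_j$.

**PROPOSITION 5.7.** *Let $f$ be smooth convex, let Assumption 5.1 and Condition 2 hold, and let $\liminf_k\Delta_k=0$. Let $\bar x$ be a limit point of $\{x_{k_j}\}$, and let $G_j$ be the maximum of $\|\nabla f(\xi)-\nabla f(\bar x)\|$ over the path of stage $j$. Then, for large $j$, we have $F_j\ge0$ and*

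$$
\omega_j\le2G_j\le C\big(\sqrt{F_j}+\delta_j\big).
$$

*Proof.* By Proposition 5.4, $\bar x$ is a KKT point. Hence it minimizes $f$ on $\Omega$, with value $f_*$, and $F_j\ge0$. The bound $\omega_j\le2G_j$ is the triangle inequality. For $y\in\Omega$, the standard inequality for smooth convex functions [18, Theorem 2.1.5] gives

$$
\|\nabla f(y)-\nabla f(\bar x)\|^2\le2M\big(f(y)-f_*-\nabla f(\bar x)^T(y-\bar x)\big)\le2M\big(f(y)-f_*\big).
$$

Cut the path of stage $j$ at a point $\xi$ where $G_j$ is attained. By convexity, the shortened last step does not increase $f$. Apply Proposition 5.6 to this initial part of the path, with $\eta=0$, $z=z_j$, and $\delta=c_0\delta_j$. Here $\omega\le2G_j$, so we obtain $y\in\Omega$ with

$$
\|y-\xi\|\le c_1\delta_j,\qquad f(y)-f_*\le F_j+2c_1\delta_jG_j+Mc_1^2\delta_j^2 .
$$

Therefore

$$
G_j^2\le2M^2\|y-\xi\|^2+2\|\nabla f(y)-\nabla f(\bar x)\|^2\le4MF_j+8Mc_1\delta_jG_j+6M^2c_1^2\delta_j^2 .
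$$

Since $8Mc_1\delta_jG_j\le\frac12G_j^2+32M^2c_1^2\delta_j^2$, it follows that $G_j^2\le8MF_j+76M^2c_1^2\delta_j^2$. ∎

### 5.3. GSS with finitely many directions

Define the threshold

$$
\alpha_0=4\beta c_1M=\frac{4\beta\beta_{\max}\,h\,(1+H)}{\theta_{\min}}\,M. \tag{5.9}
$$

It depends on the problem only through $A$ and $M$. For coordinate search on a box with $\theta_k=\frac12$, one may take $\alpha_0=8(n+\sqrt n)M$; see Appendix A.

**THEOREM 5.8.** *Let Assumptions 5.1–5.3 hold. Consider Algorithm 4.1 under Conditions 2 and 5, and suppose that either*

(i) *$\underline\alpha>\alpha_0$, or*

(ii) *$\underline\alpha>0$ and $f$ is smooth convex.*

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a KKT point $x_*$. If the exponent is $\sigma\in[\frac12,1)$, then for every $k$,*

$$
\chi(x_k)\le(M+\gamma)\|x_k-x_*\|\le C\left(\frac{\rho(\Delta_k)}{\Delta_k}\right)^{(1-\sigma)/\sigma}. \tag{5.10}
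$$

*In particular, (1.3) holds if $\sigma=\frac12$ and $\rho(t)=\alpha t^2$.*

*Proof.* Throughout, $j$ is large.

*Decrease at the face points.* By (5.5), Proposition 5.6 applies to the path of stage $j$ with $\eta=\eta_j$, $z=z_j$, and $\delta=c_0\delta_j$. The resulting point $y\in\Omega$ satisfies $\|y-z_{j+1}\|\le(c_1+c_0)\delta_j$. By (2.1), (5.1), and (5.6),

$$
f(z_{j+1})\le f(y)+r(z_{j+1})\|y-z_{j+1}\|+\tfrac M2\|y-z_{j+1}\|^2\le f(y)+C\eta_j\delta_j .
$$

Combining this with (5.8), and using $\delta_j\le C\eta_j$ again, we get

$$
F_{j+1}\le F_j-\eta_j\ell_j+c_1\delta_j\omega_j+C\eta_j\delta_j . \tag{5.11}
$$

*The term in $\omega_j$.* Set $\sigma=1$ if no exponent is assumed, and put $a=1/(2\sigma)\in[\frac12,1]$.

In case (i), $\eta_j\ge\alpha_0\delta_{j+1}/\beta=2c_1M\delta_j$. Since $\omega_j\le M\ell_j$, we have $c_1\delta_j\omega_j\le\frac12\eta_j\ell_j$.

In case (ii), we have $F_j\le C\eta_j^{2a}$. For $\sigma<1$ this follows from Proposition 5.4 and (5.6). For $\sigma=1$ it follows from (5.6) and the bound $F_j\le r(z_j)\|z_j-\bar x\|$, which holds for a minimizer $\bar x$ by convexity and (2.1). Proposition 5.7 and $\delta_j\le C\eta_j$ then give

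$$
c_1\delta_j\omega_j\le C\delta_j(\eta_j^{a}+\delta_j)\le C\eta_j\delta_j^{a}.
$$

In both cases, therefore, (5.11) yields a constant $c_2$ such that

$$
F_{j+1}\le F_j-\tfrac12\eta_j\ell_j+c_2\eta_j\delta_j^{a}.
$$

Define

$$
W_j=F_j+c_2\sum_{i\ge j}\eta_i\delta_i^{a}.
$$

Then $W_j\to0$, and (5.7) holds with $E_j=4c_2\delta_j^a$, because $\eta_i$ is nonincreasing and $\sum_{i\ge0}2^{-ia}\le4$.

*Length and rate.* Summing the inequality of Proposition 5.5 gives

$$
\sum_{i\ge j}\ell_i\le C\delta_j^{a}+C\psi(W_j/2). \tag{5.12}
$$

So the path of the iterates has finite length. Its limit $x_*$ is a KKT point by Proposition 5.4.

Suppose now that $\sigma<1$. Proposition 5.4, (5.6), and (5.7) give $W_j\le C(\eta_j^{2a}+\eta_j^{1+a})\le C\eta_j^{1/\sigma}$. Also $a\ge2a-1=(1-\sigma)/\sigma$. Hence (5.12) becomes

$$
\sum_{i\ge j}\ell_i\le C\eta_j^{(1-\sigma)/\sigma}. \tag{5.13}
$$

For $k$ in stage $j$, the left side bounds $\|x_k-x_*\|$, and $\eta_j\le\rho(\Delta_k)/(\beta\Delta_k)$ by (5.5). This proves the second inequality in (5.10) for large $k$. Enlarging $C$ covers the finitely many remaining indices. The first inequality follows from (2.2). ∎

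**COROLLARY 5.9.** *In Theorem 5.8, let $\sigma=\frac12$ and $\rho(t)=\alpha t^2$. Suppose that $\phi_k\le\phi_{\max}$ and that every accepted step has length at least a fixed positive multiple of $\Delta_k$, as is the case when infeasible steps are discarded. Then there is $q\in(0,1)$ such that $\Delta_k$, $\|x_k-x_*\|$, and $\chi(x_k)$ are all $O(q^k)$.*

*Proof.* Let stage $j$ contain $S_j$ successes and $U_j$ failures. By (5.13), $\ell_j\le C\delta_j$. Since $\Delta_k\ge\delta_j/2$ in this stage, $S_j\le C$. By (5.2),

$$
\delta_j/2\le\Delta_{k_{j+1}}\le\phi_{\max}^{S_j}\,\theta_{\max}^{U_j}\,\delta_j/\theta_{\min},
$$

so $U_j\le C$ as well. Thus every $k$ in stage $j$ satisfies $k\le C(j+1)$ and $\Delta_k\le C2^{-j}$. Now apply (1.3). ∎

For convex objectives, the bound on $\chi$ needs no sufficient decrease at all.

**THEOREM 5.10.** *Let $f$ be smooth convex, and let Assumptions 5.1 and 5.3 hold, with exponent $\sigma$. Consider Algorithm 4.1 under Condition 2, with $\rho(t)=O(t^2)$ as $t\downarrow0$; the choice $\rho\equiv0$ is allowed. If $\liminf_k\Delta_k=0$, then*

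$$
\chi(x_k)\le C\Delta_k^{1/(2\sigma)}\quad\text{for every } k.
$$

*Proof.* Proposition 5.4 gives $r(z_j)\le C\delta_j$ and $F_j\le C\delta_j^{1/\sigma}$ for large $j$. Let $k$ be in stage $j$, and take $\bar x$ as in Proposition 5.7. By (2.2), convexity, (5.3), and Proposition 5.7,

$$
\chi(x_k)\le G_j+f(x_k)-f_*\le G_j+F_j+C\delta_j\le C\delta_j^{1/(2\sigma)}.
$$

Finally, $\delta_j\le2\Delta_k$. Enlarging $C$ covers the early iterations. ∎

### 5.4. GSS with arbitrary directions

Condition 2 can be dropped at the price of a larger forcing function, or of one extra trial point.

**THEOREM 5.11.** *Let Assumptions 5.1–5.3 hold, and consider Algorithm 4.1 under Condition 5.*

(i) *If $\underline\alpha=\infty$, then $\chi(x_k)\to0$.*

(ii) *If $\int_0^1t/\rho(t)\,dt<\infty$, then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a KKT point.*

(iii) *If $\underline\alpha>0$, and the face point is among the trial points whenever $\Delta_k$ is below some fixed positive value, then all the conclusions of Theorem 5.8 hold.*

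*Proof.* Since $\rho$ is nondecreasing,

$$
\int_{\delta/2}^{\delta}\frac{t}{\rho(t)}\,dt\ge\frac38\,\frac{\delta^2}{\rho(\delta)}. \tag{5.14}
$$

So the hypothesis of (ii) implies that of (i), and $\underline\alpha>0$ in all three cases. Put $W_j=f(x_{k_j})-f_*$. By (5.5) and (5.3), the inequalities (5.7) hold with $E_j=C\delta_{j+1}^2/\rho(\delta_{j+1})$.

In case (i), $E_j\to0$, so $\ell_j\to0$ by Proposition 5.5. Every limit point of $\{x_k\}$ is then a limit point of $\{x_{k_j}\}$, and hence a KKT point. Since $\mathcal F$ is compact, $\chi(x_k)\to0$.

In case (ii), $\sum_jE_j<\infty$ by (5.14), so $\sum_j\ell_j<\infty$ by Proposition 5.5. The limit is a KKT point by Proposition 5.4.

In case (iii), the point $z_j$ is rejected at iteration $k_j$ for large $j$. Hence

$$
W_j\le F_j+\rho(\Delta_{k_j})\le F_j+C\eta_j\delta_j .
$$

Thus (5.7) holds with $E_j=C\delta_j^a$ for any $a\in[\frac12,1]$, and the last part of the proof of Theorem 5.8 applies unchanged. ∎

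The extra direction in (iii) is compatible with Condition 1, since its norm is at most $h\beta_{\max}$ for small $\Delta_k$.

## 6. Choosing the forcing function

We now show that the conditions on $\rho$ are sharp and that Assumption 5.3 cannot simply be dropped.

In this section, *coordinate search* on a box means Algorithm 4.1 with the following choices:

- $\mathcal D_k=\{\pm e_1,\dots,\pm e_n\}$ and $\mathcal G_k=\mathcal D_k\cap T(x_k,\varepsilon_k)$;
- $\varepsilon_k=\Delta_k$, $\Delta_0=\frac1{16}$, $\phi_k=1$, and $\theta_k=\frac12$;
- infeasible steps are discarded;
- the directions $\pm e_1$ are tried first, and the first acceptable point is taken.

Conditions 1–3 hold, with $\kappa_{\min}=1/\sqrt n$.

**PROPOSITION 6.1.** *Let $\rho$ satisfy Condition 4 with $\underline\alpha<\infty$, and let $K>16\underline\alpha$. On $[-1,1]\times[0,1]^3$ define*

$$
f(s,y)=K\big[(2+s)y_1+(2-s)y_2+P(s)y_3\big],\qquad P(s)=-16s^4+18s^2-1 .
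$$

*For almost every starting point $(s^0,y^0)$ with $|s^0|\ge\frac{15}{16}$, every point of $[-1,1]\times\{0\}$ is a limit point of coordinate search, and $\limsup_k\chi(x_k)\ge K$.*

In particular, one may take $K=1$ both for $\rho\equiv0$ and for $\rho(t)=10^{-4}t^2$.

*Proof.* Let $Z=\{s\mid\frac{15}{16}\le|s|\le1\}$. Since $P(s)-1=2(8s^2-1)(1-s^2)$, all three derivatives $\partial f/\partial y_i$ are at least $K$ when $s\in Z$. For $s\le-\frac78$ and $s'\ge s$,

$$
P'(s)-P'(s')=(s'-s)\big(64(s^2+ss'+s'^2)-36\big)\ge(s'-s)(48s^2-36)\ge0. \tag{6.1}
$$

As $P'$ is odd, this also gives $|P'|\le P'(-1)=28$ on $[-1,1]$.

Suppose a step to the right is accepted from some $s\le-\frac{15}{16}$. That step lies in $[-1,-\frac78]$. By (6.1) and $y_3\ge0$, each further feasible step to the right decreases $f$ at least as much, while a step back increases $f$. So the search keeps moving right until $s>1-\Delta_k$, which puts $s$ in $Z$ again. The same holds from right to left, and a step toward the nearer end stays in $Z$. Hence the $y$-directions are tried only when $s\in Z$, and no $y_i$ ever increases.

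While $\Delta_k$ is constant, the iterates lie on a finite grid and $f$ decreases strictly. So for each $j\ge4$ there is an unsuccessful iteration with $\Delta_k=2^{-j}$. Because $\rho$ is nondecreasing and $K>16\underline\alpha$, the set

$$
J=\{j\ge4\mid\rho(2^{-j})\le K4^{-j}/4\}
$$

is infinite.

Consider the unsuccessful iteration with $\Delta_k=2^{-j}$, where $j\in J$. A feasible step that lowers some $y_i$ would gain at least $K\Delta_k>\rho(\Delta_k)$. So $y_i<\Delta_k$ for each $i$. All earlier steps were multiples of $\Delta_k$, and therefore $y_i=\Delta_ku_{ij}$, where $u_{ij}$ is the fractional part of $2^jy_i^0$. In particular, $y\to0$ along the run.

If $u_{1j}\ge\frac12$ and $u_{2j},u_{3j}<\frac1{128}$, then for every $s\in[-1,1]$,

$$
\partial f/\partial s=K\big(y_1-y_2+P'(s)y_3\big)\ge K\Delta_k\left(\tfrac12-\tfrac{29}{128}\right)>K\Delta_k/4 .
$$

A feasible step to the left would be accepted, so $s<-1+\Delta_k$. With the roles of $u_{1j}$ and $u_{2j}$ exchanged, we get $s>1-\Delta_k$.

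Take $y^0$ uniform on $[0,1]^3$. Each of these two events has probability $2^{-15}$ and depends only on the binary digits of $y^0$ in positions $j+1,\dots,j+7$. Along an infinite subset of $J$ with gaps of at least 7, events with different indices are independent. By the Borel–Cantelli lemma, both occur infinitely often, almost surely.

So $s$ crosses the interval infinitely often, with steps tending to zero, while $y\to0$. At the origin $\nabla f=K(0,2,2,-1)^T$, and so $\chi=K$ there. ∎

For $\rho(t)=\alpha t^2$, taking $K=17\alpha$ makes $M$ an absolute multiple of $\alpha$. The linear dependence of $\alpha_0$ on $M$ is therefore unavoidable.

The next example shows that Theorem 5.8 fails without Condition 2, even for a linear objective.

**PROPOSITION 6.2.** *Let $\rho$ satisfy Conditions 4 and 5, with $\int_0^1t/\rho(t)\,dt=\infty$. For $f(s,y)=y$ on $[-1,1]\times[0,1]$, some run of Algorithm 4.1 does not converge.*

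*Proof.* Choose $\Delta_0\le\frac14$ such that $\rho(t)\le t/16$ for $t\le\Delta_0$, and start at $(0,\Delta_0)$. Take $\varepsilon_k=\Delta_k$, $\phi_k=1$, and $\theta_k=\frac12$. Let $\mathcal G_k$ consist of the coordinate directions in $T(x_k,\varepsilon_k)$.

If $y\le\Delta_k/2$, let $\mathcal H_k$ be empty. Otherwise let it contain the single direction $(\pm1,-2\rho(\Delta_k)/\Delta_k)$. The sign is $+$ until $s\ge\frac12$, then $-$ until $s\le-\frac12$, and so on.

By induction, $0<y\le\Delta_k$ at every iteration, so no core direction decreases $f$. The extra step, when present, is feasible and lowers $y$ by $2\rho(\Delta_k)\le\Delta_k/8$, so it is accepted. Consequently, the iterations with $\Delta_k=\delta_j$ begin with $y>\frac34\delta_j$ and end with $\frac38\delta_j<y\le\frac12\delta_j$. During these iterations $s$ travels a distance of at least

$$
\frac{\delta_j^2}{8\rho(\delta_j)}\ge\frac1{12}\int_{\delta_j}^{2\delta_j}\frac{t}{\rho(t)}\,dt .
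$$

The sum over $j$ diverges, so $s$ passes both $\frac12$ and $-\frac12$ infinitely often. ∎

**PROPOSITION 6.3.** *For every $\rho$ satisfying Conditions 4 and 5, there is a $C^\infty$ objective on $[-1,1]\times[0,1]^2$ for which coordinate search from $(1,1,0)$ has a limit point that is not a KKT point.*

*Proof.* Fix a nondecreasing $C^\infty$ function $\zeta$ that equals $0$ on $(-\infty,\frac32]$ and $1$ on $[2,\infty)$. Put $t_l=2^{-l-3}$. For $l\ge1$ choose $\mu_l>0$ with

$$
\mu_l\le2^{-l^2},\qquad \mu_{l+1}\le \mu_l/2,\qquad\big(1+2^{l+1}\max\zeta'\big)\mu_l\le\rho(t_l)/t_l .
$$

Let $R$ be an antiderivative of $\frac14\sum_{l\ge1}\mu_{l+1}\zeta(2^ly)$, and define

$$
f(s,y,v)=(2s^2-1)v+R(y)+\sum_{l\ge1}\mu_l\big(1+(-1)^ls\big)\zeta(2^ly).
$$

The series and all their derivatives converge locally uniformly, so $f$ is $C^\infty$. For $2^{-i}\le y\le2^{-i+1}$ we have

$$
0<R'(y)\le \mu_{i+1}/2,\qquad 0<\partial f/\partial y\le\rho(t_i)/t_i .
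$$

By Condition 5, the last upper bound also holds for all smaller $y\ge0$.

When $v=0$, the function $f$ is affine in $s$, so a sequence of $s$-steps runs from one end of $[-1,1]$ to the other. The remaining directions are therefore tried only at $s=\pm1$, where $\partial f/\partial v=1$. Hence $v$ stays zero.

An accepted $y$-step from $y\in[2^{-i},2^{-i+1}]$ lowers $y$ and satisfies $\rho(\Delta_k)/\Delta_k<\rho(t_i)/t_i$. So its length is less than $t_i\le y/8$. Some limit point is a KKT point by Proposition 5.4, and this forces $y\to0$. Since $(\frac78)^2\cdot\frac32>1$, for each $i\ge1$ some accepted $y$-step lies entirely in $[2^{-i},\frac32\,2^{-i}]$.

On this interval $\partial f/\partial y=R'(y)$, so that step has $\rho(\Delta_k)<\Delta_k\mu_{i+1}/2$. On the same interval,

$$
\partial f/\partial s=\sum_{l>i}(-1)^l\mu_l
$$

has sign $(-1)^{i+1}$ and modulus at least $\mu_{i+1}/2$. The $s$-directions were tried first and failed, so $s=(-1)^i$.

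Thus $s$ crosses zero infinitely often, and the origin is a limit point. There $\partial f/\partial v=-1$, so the origin is not a KKT point. ∎

**THEOREM 6.4.** *Fix $\rho$ satisfying Conditions 4 and 5. Consider all runs of Algorithm 4.1 on all problems satisfying Assumptions 5.1–5.3.*

(i) *We have $\chi(x_k)\to0$ in every run if and only if $\rho(t)/t^2\to\infty$ as $t\downarrow0$. The same is true if only runs satisfying Condition 2 are considered.*

(ii) *Every run satisfying Condition 2 converges to a KKT point if and only if $\rho(t)/t^2\to\infty$ as $t\downarrow0$.*

(iii) *Every run converges to a KKT point if and only if $\int_0^1t/\rho(t)\,dt<\infty$.*

*Proof.* Sufficiency follows from Theorems 5.11(i), 5.8(i), and 5.11(ii), respectively. Necessity follows from Proposition 6.1 for (i) and (ii), and from Proposition 6.2 for (iii). Both examples are polynomials on boxes, so they satisfy Assumptions 5.1–5.3. ∎

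## 7. Conclusions

The analysis in [12] makes $\Delta_k$ a measure of stationarity at unsuccessful iterations. Under the hypotheses of Theorem 5.8, with exponent $1/2$ and a quadratic forcing function, $\Delta_k$ bounds both stationarity and the error, up to a constant, at every iteration. This covers the two convex quadratic programs tested in [12, section 7], with the parameters used there, provided the generators are drawn from a finite set.

For nonconvex problems, a small quadratic forcing function is not safe when infeasible steps are simply discarded. On KL problems, each of the following restores convergence:

- With finitely many directions, take $\alpha>\alpha_0$.
- With finitely many directions and no estimate of $M$, take $\rho(t)=t^2\log(e+1/t)$. This costs a logarithmic factor in (1.3).
- With any bounded directions and any $\alpha>0$, test the face point before reducing $\Delta_k$.

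We have not determined the best dependence of $\alpha_0$ on $A$ and $\mathbf D$.

## Appendix A. Geometric results on faces and paths

We use Hoffman's theorem [10] in the following form. For each matrix $B$ there is a constant $H(B)$ such that, whenever the system $Bu\le c$ is solvable, every vector $u$ lies within $\ell_1$-distance $H(B)\max_i\,\max\{(Bu-c)_i,0\}$ of a solution. The constant does not depend on $c$.

**PROPOSITION A.1.** *There is a constant $h$, depending only on $A$, with the following property. For each compact $\mathcal F\subseteq\Omega$ there is $\bar\varepsilon>0$ such that, if $x\in\mathcal F$ and $0\le\varepsilon\le\bar\varepsilon$, then some $z\in\Omega$ satisfies $\|z-x\|\le h\varepsilon$ and $a_i^Tz=b_i$ for all $i\in I(x,\varepsilon)$.*

*Proof.* For $I\subseteq\{1,\dots,m\}$, let $\Omega_I=\{z\in\Omega\mid a_i^Tz\ge b_i\text{ for } i\in I\}$. If $\Omega_I$ is empty, then $\max_{i\in I}(b_i-a_i^Tx)$ has a positive minimum on $\mathcal F$. Choose $\bar\varepsilon$ below all of these finitely many minima.

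For $I=I(x,\varepsilon)$ the set $\Omega_I$ is then nonempty, and $x$ violates each of its defining inequalities by at most $\varepsilon$. Take $h$ to be the largest of the Hoffman constants of the finitely many matrices that define the sets $\Omega_I$. ∎

**PROPOSITION A.2.** *Let $\mathbf D$ be a finite set of nonzero vectors. There is a constant $H$, depending only on $A$ and $\mathbf D$, with the following property. Let $x,z\in\Omega$, and let $s^0,\dots,s^{p-1}$ be nonnegative multiples of members of $\mathbf D$ with $x+\sum_is^i\in\Omega$. Then there are $\lambda_i\in[0,1]$ such that*

$$
z+\sum_i\lambda_is^i\in\Omega,\qquad\sum_i(1-\lambda_i)\|s^i\|\le H\|z-x\| .
$$

*Proof.* Let the columns of $D$ be the distinct unit vectors $d/\|d\|$, $d\in\mathbf D$. Let $t_l$ be the total length of the steps along column $l$, so that $\sum_is^i=Dt$. Consider the system

$$
ADu\le b-Az,\qquad 0\le u\le t
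$$

in the unknown $u$. Its matrix depends only on $A$ and $\mathbf D$, and $u=0$ is a solution.

The vector $u=t$ satisfies the bounds. Since $A(x+Dt)\le b$, it violates each remaining inequality by at most $\|z-x\|$. Hoffman's theorem therefore gives a solution $u$ with $\|t-u\|_1\le H\|z-x\|$.

For a nonzero step $s^i$ along column $l$, put $\lambda_i=u_l/t_l$. For a zero step, put $\lambda_i=1$. Then $\sum_i\lambda_is^i=Du$ and $\sum_i(1-\lambda_i)\|s^i\|=\|t-u\|_1$. ∎

For a box and the coordinate directions, both constructions can be carried out one coordinate at a time, and one may take $h=H=\sqrt n$.
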